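# A Sharp Threshold for Empirical Likelihood and Normal Tests of an Area Under the ROC Curve Close to One

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case Type I error of two tests for the area under the ROC curve (AUC) as the null value $1-q$ approaches one: the empirical likelihood test of Yu, Yang, Vexler and Hutson, and the usual normal test. The two distributions are arbitrary, and the group sizes $m\le n$ and the expected number $mnq$ of discordant pairs diverge. The answer depends on one explicit number $\tau$, which is of order $nq^{3/2}$ for equal groups. For the one-sided test that declares the AUC larger than its null value, the worst-case error tends to the nominal level if and only if $\tau\to\infty$, and it tends to one if $\tau\to0$. Thus the threshold for equal groups is $q\asymp n^{-2/3}$. We identify the limit at the threshold and the exact leading excess error above it. Jackknife empirical likelihood also fails below the threshold, but above it its leading excess is smaller by the factor $2z^2+1$, where $z$ is the critical value. When $qn/m\to0$, we also give a necessary and sufficient condition for the $\chi^2_1$ limit along any given sequence of distributions. In the equal-variance binormal model with comparable groups, the resulting critical exponent is $9/8$ instead of $2/3$.

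## 1. Introduction

In this paper we ask how close to one an area under the ROC curve (AUC) can be before its standard nonparametric tests lose control of the Type I error. The question matters because large values are the ones that a diagnostic study seeks to establish.

Yu, Yang, Vexler and Hutson [1] proposed an empirical likelihood (EL) test that puts one weight on each summand of a two-sample U-statistic. For the AUC they compared it by simulation with the normal test [2, 3], the plug-in EL test [4] and the jackknife EL test [5]. Their test was the most stable at an AUC of 0.95, and they suggested that its accuracy may come from a rate of convergence based on the product of the group sizes. This leaves open how far the robustness extends, and whether it persists outside the simulated families.

Poor performance of normal intervals at high AUC is well documented numerically [6, 7]. The asymptotic theory of the tests, however, fixes the two distributions or keeps the variances of the placement values away from zero [1, 4, 5, 8]. Error bounds for studentized two-sample U-statistics [9] depend on moments of the unknown distributions. Recent work treats uniform inference for U-statistics of exchangeable arrays under degeneracy [10] and finite-sample tests for an AUC computed from binned data [11]. To our knowledge, neither the range of AUC values over which the standard tests are distribution-free, nor their worst-case error in that range, has been determined.

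We find that the error is decided by a competition between two effects. By an inequality of Birnbaum and Klose [12], the ordering of the data forces the estimated AUC to have a certain minimum variance. We show that this minimum is always supplied by many small contributions, so that it acts as Gaussian noise. On the other hand, a rare observation deep inside the wrong group moves the estimate by the reciprocal of its group size. The tests are uniformly valid exactly when the forced noise is much larger than such a jump.

Rare contamination is a classical source of nonuniformity for tests of a mean [13, 14]. The expansion that we use has the form known for Student's statistic [15], but here it must hold uniformly over all distributions, with no smoothness condition. Our criterion for individual sequences is a counterpart, for the Mann–Whitney statistic, of results on self-normalized sums by Giné, Götze and Mason [16] and Mason [17].

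Section 2 states the main results. Section 3 carries them over to other tests, and Section 4 applies them to the binormal model. Section 5 contains concluding remarks. The main proofs are in the Appendix.

## 2. Main Results

Let $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$ be independent real observations. By exchanging the groups and changing signs, we may assume $2\le m\le n$. We write the null hypothesis that the AUC $P(X<Y)$ equals $1-q$ as

$$H_0:\ P(X\ge Y)=q,\qquad 0<q\le 1/2.$$

Let $\mathcal P$ be the set of all pairs $(F,G)$ satisfying $H_0$. All limits are along sequences in which $m\to\infty$ and $n,q,F,G$ may vary. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

Put $h_{ij}=I(X_i\ge Y_j)$. Let $\hat a_i$, $\hat b_j$ and $\hat q$ be the row, column and overall means of this matrix. Sen's variance estimate and the normal test statistic are

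$$\hat V=\frac{\sum_i(\hat a_i-\hat q)^2}{m(m-1)}+\frac{\sum_j(\hat b_j-\hat q)^2}{n(n-1)},\qquad T=\frac{q-\hat q}{\sqrt{\hat V}}.$$

Since the kernel is binary, the scaled EL statistic of [1, Corollary 1] has the closed form

$$\ell=\frac{2\,\mathrm{kl}(\hat q,q)\{\hat q(1-\hat q)+(\hat q-q)^2\}}{\hat V},\qquad \mathrm{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.$$

Let $r=\mathrm{sign}(q-\hat q)\sqrt\ell$. Large values of $r$ or $T$ indicate an AUC above $1-q$. As usual, we set $r=T=+\infty$ if $\hat q=0$, and $r=T=-\infty$ if $\hat q=1$. Taylor's theorem gives

$$r=T\{1+O(|\hat q-q|/q)\}\quad\text{when }|\hat q-q|\le q/2. \tag{1}$$

Fix $z>0$ and let $\alpha=\bar\Phi(z)$. The worst-case Type I error of the one-sided test is

$$\mathcal S(z)=\sup_{\mathcal P}P(r>z).$$

Its behavior is governed by

$$\tau=\tau(q)=\begin{cases}\dfrac43\,mq\sqrt{\dfrac{2qm}{n}}-mq^2\Big(1+\dfrac mn\Big), & 2qn\le m,\\[3mm] \dfrac{m^2}{n}\,q(1-q)-\dfrac{m^3}{12n^2}, & 2qn>m.\end{cases} \tag{2}$$

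Here $\tau/m^2$ is the smallest variance over $\mathcal P$ of the linear projection of $\hat q$. As $q\to0$, formula (2) gives

$$\tau\asymp\min\{(mq)^{3/2}n^{-1/2},\ m^2q/n\}. \tag{3}$$

For a finite measure $\nu$ on $(0,1]$, let $x_1,x_2,\dots$ be the points of a Poisson process with intensity $\nu$, and let $Z$ be an independent standard normal variable. For $t>0$ define

$$\Psi_z(t)=\sup_\nu P\Big\{\sqrt t\,Z+\int x\,d\nu-\sum_k x_k>z\Big(t+\sum_k x_k^2\Big)^{1/2}\Big\}.$$

*Theorem 1: Suppose that $m\to\infty$, $q\to0$ and $mnq\to\infty$.*

*(a) If $\tau\to0$, then $\mathcal S(z)\to1$.*

*(b) If $\tau\to t\in(0,\infty)$, then $\mathcal S(z)\to\Psi_z(t)$. The function $\Psi_z$ is nonincreasing, and $\Psi_z(t)>\alpha$ for every $t$.*

*(c) If $\tau\to\infty$, then $r$ converges in distribution to $N(0,1)$ uniformly over $\mathcal P$, and*

$$\mathcal S(z)=\alpha+\frac{(2z^2+1)\varphi(z)}{9\sqrt{3\tau}}+o(\tau^{-1/2}),\qquad \sup_{\mathcal P}P(r<-z)=\alpha+o(\tau^{-1/2}). \tag{4}$$

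*Both expansions are uniform for $z$ in compact subsets of $(0,\infty)$.*

*Consequently, $\mathcal S(z)\to\alpha$ if and only if*

$$\frac{q}{n^{1/3}/m+n/m^2}\to\infty .$$

*The same statements hold with $T$ in place of $r$.*

In particular, the worst-case error of the two-sided $\chi^2_1$ test tends to one in case (a) and to its nominal level in case (c).

The failure in (a) is not caused by samples with no discordant pair. In the example used for the proof, $\hat q/q\to1$ in probability. The example arises by drawing each $X_i$ from the wrong population with probability $o(1/m)$.

For equal groups, $\tau\sim(4\sqrt2/3)\,nq^{3/2}$. The design $m=n=100$ with AUC 0.95 has $\tau\approx1.6$. For $\alpha=0.025$, the leading excess in (4) is about $0.033/\sqrt\tau$. At an AUC of 0.99, this term falls below 0.005 only with about 25,000 observations per group.

Enlarging only the larger group can destroy uniform validity. For $q=m^{-1/2}$, the worst-case error tends to $\alpha$ if $n=m$, and to one if $n=m^2$. Thus the product $mn$ does not govern the accuracy of the test.

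We next consider a given sequence of distributions. Let $a(x)=P(Y\le x)$ and $b(y)=P(X\ge y)$, and define the scaled placement values

$$J_i=a(X_i)\quad(i\le m),\qquad J_{m+j}=\frac mn\,b(Y_j)\quad(j\le n).$$

They are independent, lie in $[0,1]$, and satisfy $\sum_kEJ_k=2mq$. Let $d>0$ be the unique solution of

$$\sum_kE\min(J_k^2/d^2,\ J_k/d)=1. \tag{5}$$

*Theorem 2: Suppose that $m\to\infty$ and $qn/m\to0$, and take any sequence of pairs in $\mathcal P$. Then $\ell$ converges in distribution to $\chi^2_1$ if and only if*

$$\frac1d\sum_kE\{J_k\,I(J_k>\varepsilon d)\}\to0\quad\text{for every }\varepsilon>0. \tag{6}$$

*If (6) holds, then $r$ is asymptotically $N(0,1)$ and $\hat q/q\to1$ in probability. If it fails, then*

$$\sup_{z>0}\ \limsup\ \frac{P(r>z)}{\bar\Phi(z)}=\infty. \tag{7}$$

*The same statements hold for $T^2$ and $T$.*

No nondegeneracy assumption is made. Under the conditions of Theorem 2, the EL test and the normal test have their nominal limits for exactly the same sequences. By (7), whenever the limit fails, the probability of overstating the AUC exceeds the nominal level by an arbitrarily large factor at suitable small levels.

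## 3. Adaptations to Various Tests

### 3.1 Modified normal tests

Common modifications include the logit transformation, the centering of $\hat V$ at $q$ as in the simulations of [1], and a Student critical value as in [8].

*Corollary 1: Theorem 1 also holds for the statistic $(\mathrm{logit}\,q-\mathrm{logit}\,\hat q)\,\hat q(1-\hat q)/\sqrt{\hat V}$, for $r$ and $T$ with $\hat V$ centered at $q$, and with a Student critical value having at least $m-1$ degrees of freedom.*

Since $\tau$ is known under $H_0$, Theorem 1 also shows how to recalibrate these tests. When $\tau\to\infty$, the critical value

$$z+\frac{2z^2+1}{9\sqrt{3\tau}}$$

has worst-case error $\alpha+o(\tau^{-1/2})$, and no smaller coefficient of $\tau^{-1/2}$ achieves this.

### 3.2 Jackknife empirical likelihood

Let $N=m+n$, and let $\hat q^{(-k)}$ be the estimate computed without observation $k$. Following the approach of [5], apply the EL test for the mean $q$ to the pseudo-values $N\hat q-(N-1)\hat q^{(-k)}$. Let $r_{\rm J}$ be the signed root, with the sign of $q-\hat q$.

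*Theorem 3: Under the assumptions of Theorem 1, $\sup_{\mathcal P}P(r_{\rm J}>z)\to1$ if $\tau\to0$. If $\tau\to\infty$, then*

$$\sup_{\mathcal P}P(r_{\rm J}>z)=\alpha+\frac{\varphi(z)}{9\sqrt{3\tau}}+o(\tau^{-1/2}).$$

At $\alpha=0.025$, the leading excess is about 8.7 times smaller than in (4). The asymptotic worst-case ranking of the two EL tests is therefore the reverse of the ranking seen in the simulations of [1].

### 3.3 Arbitrary tests

Below the threshold, the power promised by the normal approximation cannot be recovered by another method. This follows from the contamination argument of [13]. Suppose that a test has level $\alpha$ on $\mathcal P$, and let $(F,G)$ have $P(X\ge Y)=q'<q$. Mix $F$ with a point mass at $x$ so that $H_0$ holds. As $x\to\infty$, the required weight tends to $(q-q')/(1-q')$. Hence the power at $(F,G)$ is at most

$$\alpha\{(1-q')/(1-q)\}^m .$$

In case (a) of Theorem 1, the proof exhibits alternatives with $m(q-q')\to0$ that lie a diverging number of standard errors from $q$. Against them, every test of level $\alpha$ on $\mathcal P$ has power at most $\alpha+o(1)$.

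## 4. An Application to the Binormal Model

Suppose that $X$ and $Y$ are normal after a common increasing transformation. Let $p\in[1/2,1)$ be the larger variance divided by the sum of the two variances.

*Corollary 2: Let $p$ be fixed, $m\asymp n$, and $q=n^{-\gamma+o(1)}$ with $\gamma>0$. Put $\gamma^*=(1+p)^2/(4p)$. Then $\ell$ converges in distribution to $\chi^2_1$ if $\gamma<\gamma^*$, and it does not if $\gamma>\gamma^*$.*

Equal variances give $\gamma^*=9/8$. The normal–normal and lognormal–lognormal designs for a single AUC in [1] have $p=4/5$ and $\gamma^*=81/80$. For $2/3<\gamma<\gamma^*$, the test is asymptotically exact in the binormal model while its worst-case error tends to one. Binormal simulations therefore cannot locate the limit of distribution-free validity.

## 5. Concluding Remarks

As the AUC approaches one, the calibration of the standard tests is controlled by $\tau$, which can be computed before any data are collected. At the leading order in (4), the worst-case excess is entirely in the direction of overstating diagnostic accuracy.

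Several questions remain. We characterize $\Psi_z$ by a supremum over Poisson intensities, but we do not have a closed form for it. Theorem 2 excludes groups so unequal that $qn/m$ does not vanish. Ties are counted against the marker, as in the kernel $I(X<Y)$ of [1], and giving them weight one half changes the minimum variance. Comparisons of correlated AUCs are not treated.

## Appendix

Throughout, $q\to0$. The letters $C$ and $c$ denote positive constants that may depend on a bound for $|z|$. Put

$$\xi_k=J_k-EJ_k\in[-q,1],\quad L=\sum_k\xi_k,\quad Q=\sum_k\xi_k^2,\quad s^2=EQ,\quad \kappa=s^{-3}\sum_kE\xi_k^3,\quad \hat s=m\sqrt{\hat V}.$$

Then $s^2\le2mq$ and $-q/s\le\kappa\le1/s$. By (3),

$$\tau=O(mq^{3/2}),\qquad m^2q^2/n=o(\tau). \tag{A.1}$$

The first lemma is the bound of [12] in the form that we need.

**Lemma 1.** Every pair in $\mathcal P$ has $s^2\ge\tau$. Equality holds for $Y$ uniform on $(0,1)$ and $X=A(U)$, where $U$ is uniform, $A(u)=(m/n)(u_0-u)_+$, and $u_0$ is chosen so that $\int_0^1A=q$. Moreover, $A(0)\le\sqrt{2q}$, and $\tau(q')\sim\tau(q)$ whenever $q'\sim q$.

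*Proof.* Let $B$ be the decreasing rearrangement of $a(X)$ on $(0,1)$. Since $Eb(Y)^2=E\min\{a(X_1),a(X_2)\}=\int2uB(u)\,du$, we have

$$s^2+\frac{m^2q^2}{n}=m\int\Big(B-\int B\Big)^2+\frac{m^2}{n}\int2uB(u)\,du,\qquad\int B=q. \tag{A.2}$$

The function $A$ minimizes $mB^2+2(m^2/n)(u-u_0)B$ pointwise over $B\ge0$, so it minimizes (A.2). If $2qn\le m$, then $u_0=\sqrt{2qn/m}$. Otherwise $A(u)=q+(m/n)(1/2-u)$. Integration gives (2), and the bound on $A(0)$ is immediate.

Multiplying $B$ by $\theta>0$ multiplies the right side of (A.2) by a factor between $\theta$ and $\theta^2$. Together with (A.1), this proves the last assertion. ∎

Define the vector $e$ by $e_i=\hat a_i-a(X_i)$ and $e_{m+j}=(m/n)\{\hat b_j-b(Y_j)\}$. Let $\Gamma=\sum_k\xi_ke_k$, and let $\|\cdot\|$ be the Euclidean norm.

**Lemma 2.** For every pair in $\mathcal P$,

$$m(\hat q-q)=L+D,\qquad \hat s^2=Q+2\Gamma+R,$$

where $D$ and $\Gamma$ are sums of functions of at most two observations, and

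$$ED^2\le\frac{mq}n,\quad E\|e\|^2\le\frac{2mq}n,\quad E\Gamma^2\le4q(1+s^2),\quad E|R|+E(\hat s-\sqrt Q)^2\le Cq .$$

Also, $\hat s^2\le2\|\xi+e\|^2$.

*Proof.* We have $D=n^{-1}\sum_{i,j}\{h_{ij}-a(X_i)-b(Y_j)+q\}$, whose summands are uncorrelated with variance at most $q$. Further, $Ee_i^2\le q/n$ and $Ee_{m+j}^2\le mq/n^2$.

Put $g(y)=\sum_{i\le m}\xi_iI(X_i\ge y)$. Given the $X$'s, the sum $\sum_{i\le m}\xi_ie_i$ is the centered mean of the $g(Y_j)$. By the Cauchy–Schwarz inequality,

$$Eg(y)^2\le mb(y)+m^2b(y)E\xi_1^2\le mb(y)(1+s^2).$$

So this part of $\Gamma$ has second moment at most $(mq/n)(1+s^2)$. The same argument gives the same bound for the other part.

The entries of $\xi+e$ are $\hat a_i-q$ and $(m/n)(\hat b_j-q)$. Hence $\hat s^2\le2\|\xi+e\|^2$, and

$$\big|\hat s^2-\|\xi+e\|^2\big|\le2\|\xi+e\|^2/m+4m(\hat q-q)^2 .$$

The right side has expectation at most $Cq$. The remaining bounds follow from $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$ and the triangle inequality. ∎

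For a fixed $\eta\in(0,1)$, call observation $k$ *small* if $\xi_k\le\eta$, and *large* otherwise. The next lemma shows that the small observations alone supply the minimum variance.

**Lemma 3.** If $s^2=O(\tau)$, then for each fixed $\eta$,

$$\max_kP(\xi_k>\eta)\to0,\qquad\sum_k\mathrm{Var}(\xi_k\mid\xi_k\le\eta)\ge\{1-o(1)\}\tau .$$

*Proof.* Let $\pi_X$ and $\pi_Y$ be the probabilities of being large in the two groups. Both are at most $s^2/(m\eta^2)=o(1)$. By (A.1),

$$P(X\ge Y,\ X\text{ or }Y\text{ large})\le q(\pi_X+\pi_Y)+\frac{s^2}{m\eta}=o(q).$$

Condition both distributions on being small. The new pair has discordance probability $q_0\sim q$. The large values of $X$ form an upper half-line and those of $Y$ a lower half-line. The new placement functions are therefore

$$a_0=\frac{(a-\pi_Y)_+}{1-\pi_Y},\qquad b_0=\frac{(b-\pi_X)_+}{1-\pi_X}.$$

These are Lipschitz functions of $a$ and $b$ with constants $1+o(1)$. Under the conditioned laws, their variances are thus at most $1+o(1)$ times those of $a$ and $b$. Apply Lemma 1 to the new pair. ∎

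We use the following inequality of Chen and Shao [18, Theorem 2.1]. Let $W=\sum_kg_k$, where $g_k$ is a centered function of the $k$th of a collection of independent variables, and $EW^2=1$. Let $\Delta$ be any function of these variables, and let $\Delta_k$ not depend on the $k$th. Then

$$\sup_x|P(W+\Delta\le x)-\Phi(x)|\le6.1\sum_kE|g_k|^3+E|W\Delta|+\sum_kE|g_k(\Delta-\Delta_k)| .$$

Suppose that $\Delta$ is a sum of functions of at most two variables, and obtain $\Delta_k$ by integrating out the $k$th. Hoeffding's decomposition gives $\sum_kE(\Delta-\Delta_k)^2\le2E\Delta^2$. After rescaling, if $|g_k|\le K$ and $EW^2=w^2$, then

$$\sup_x|P(W+\Delta\le x)-\Phi(x/w)|\le\{6.1K+3(E\Delta^2)^{1/2}\}/w. \tag{A.3}$$

**Lemma 4.** Let $z$ range over a bounded subset of $\mathbb R$. If $s\to\infty$, then $P(T>z)=\bar\Phi(z)+O(1/s)$. If $\tau\to\infty$, then, uniformly in $z$ and over $\mathcal P$,

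$$P(T>z)=\bar\Phi(z)+\tfrac16\kappa(2z^2+1)\varphi(z)+o(\tau^{-1/2}). \tag{A.4}$$

*Proof.* The event $T>z$ is $m(\hat q-q)+z\hat s<0$. By Lemma 2 and the identity $\hat s-s=\{\hat s^2-s^2-(\hat s-s)^2\}/(2s)$, it equals

$$\sum_k\zeta_k+\Delta+zR'<-zs,$$

where

$$\zeta_k=\xi_k+\frac{z(\xi_k^2-E\xi_k^2)}{2s},\qquad\Delta=D+\frac{z\Gamma}s,\qquad R'=\frac{R-(\hat s-s)^2}{2s}.$$

Let $s\to\infty$. Then $E\Delta^2\le Cq$ and eventually $|\zeta_k|\le2$. The sum of the $\zeta_k$ has variance $s^2\{1+z\kappa+O(s^{-2})\}$ and third cumulant $s^3\kappa+O(s)$.

The summands of $Q$ are bounded by one and have total variance at most $s^2$. Hence $E(\sqrt Q-s)^4\le E(Q-s^2)^4/s^4\le C$. With Lemma 2 this gives, for fixed $\eta$,

$$P(|R'|>\eta)\le\frac{Cq}{\eta s}+\frac C{\eta^2s^2}=o(1/s). \tag{A.5}$$

The first assertion now follows from (A.3). It implies (A.4) along sequences with $s^2/\tau\to\infty$. By passing to subsequences, it remains to treat $s^2=O(\tau)$.

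We first remove $\Delta$. Condition on which observations are large and on their values. Except on an event of probability $O(1/m)=o(\tau^{-1/2})$, at least half of each group is small. On $[-q,\eta]$, the variable $\zeta_k$ is a function of $\xi_k$ with derivative $1+o(1)$. By Lemma 3, the conditionally centered sum of the $\zeta_k$ then has variance at least $\tau/3$, and its summands are bounded by $3\eta$. Apply (A.3) conditionally, once with $\Delta$ and once with zero, and average. This gives

$$\sup_x\Big|P\Big(\sum\zeta_k+\Delta\le x\Big)-P\Big(\sum\zeta_k\le x\Big)\Big|\le\{C\eta+o(1)\}\tau^{-1/2}. \tag{A.6}$$

Next, let $\zeta_k'$ be an independent copy of $\zeta_k$. For $|t|\le1/\eta$,

$$1-|Ee^{it\zeta_k}|^2=E\{1-\cos t(\zeta_k-\zeta_k')\}\ge ct^2E\{(\zeta_k-\zeta_k')^2I(\text{both small})\}.$$

By Lemma 3, the characteristic function of $\sum\zeta_k$ has modulus at most $e^{-c\tau t^2}$ on this range. For $|\theta|\le s^{1/3}$, the logarithm of the characteristic function of the standardized sum is

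$$-\theta^2/2-i\kappa\theta^3/6+O\{(|\theta|^3+\theta^4)/s^2\}.$$

Since $s^2\asymp\tau$, Esseen's smoothing inequality [19, Section XVI.3], with cutoff of order $s/\eta$, shows that its distribution function is

$$\Phi(x)+\tfrac16\kappa(1-x^2)\varphi(x)+O(\eta/s)+o(1/s),$$

uniformly in $x$. The standardized value of $-zs$ is $x=-z+z^2\kappa/2+O(s^{-2})$, and $z^2/2+(1-z^2)/6=(2z^2+1)/6$. Combine this with (A.5) and (A.6), and let $\eta\downarrow0$. ∎

The last lemma supplies the extremal distributions.

**Lemma 5.** Let $\nu$ be a finite measure on $(0,1]$, possibly varying along the sequence, with total mass $O(\tau)$. There are pairs in $\mathcal P$ for which each $X_i$ is exceptional, with $a(X_i)\in dx$, with probability $\nu(dx)/m$. All other observations have $|\xi_k|=o(1)$ uniformly, and together they contribute $\{1+o(1)\}\tau$ to $s^2$.

*Proof.* Let $Y$ be uniform on $(0,1)$ and put $\pi=\nu(0,1]/m$. Draw $X$ from the exceptional part $\nu/m$, and with the remaining probability put $X=\theta A(U)$. Choose $\theta$ so that $EX=q$. Then $(\theta-1)q=O(\tau/m)$, so (A.1) gives $\theta\to1$ and $m(\theta-1)^2q^2=o(\tau)$.

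The nonexceptional $J_k$ are at most $2A(0)+\pi=o(1)$. The exceptional part adds to $b$ a function bounded by $\pi$, and $(m^2/n)\pi^2=o(\tau)$. The assertion about $s^2$ now follows from (A.2) and Lemma 1. ∎

*Proof of Theorem 1.*

(a) By (3) and $mnq\to\infty$, we have $\sqrt\tau=o(mq)$ and $mq/n=o(\tau)$. Choose $\pi$ with

$$\sqrt\tau\ll m\pi\ll\min(1,mq).$$

Let $Y$ be uniform on $(0,1)$. Let $X$ have the law of $Y$ with probability $\pi$, and otherwise put $X=(q'/q)A(U)$, where $q'=(q-\pi/2)/(1-\pi)$. This pair lies in $\mathcal P$. Also $q'\sim q$, and eventually $q-q'\ge\pi/3$.

With probability tending to one, no $X_i$ comes from the first component. Given this event, (A.2) and Lemma 2, applied with $q'$, show that $m(\hat q-q')$ and $\hat s$ are $O_p(\sqrt\tau)$. Thus $\hat q/q\to1$ and $T\to\infty$ in probability. By (1), $r\to\infty$ as well.

(c) We first transfer (A.4) to $r$. Choose $c_0>0$ so that the factor in (1) lies in $[1/2,3/2]$ when $|\hat q-q|\le c_0q$. The event

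$$\mathcal E=\{|\hat q-q|\le c_0q,\ \hat s\le2s\}$$

fails with probability $O\{1/(mq)+1/s^2\}=o(\tau^{-1/2})$. On $\mathcal E$, the events $r>z$ and $T>z$ can differ only if $|T|\le2|z|$. In that case,

$$|r-T|\le Cs/(mq)\le C(mq)^{-1/2}=o(\tau^{-1/2}).$$

So (A.4) holds for $r$, which gives the uniform normal limit.

It remains to find the extremes of $\kappa$. If $s^2/\tau\to\infty$, then $\kappa=o(\tau^{-1/2})$. If $s^2=O(\tau)$, then Lemma 3 gives

$$\sum_kE\xi_k^3\le\eta s^2+\sum_kE\{\xi_k^2I(\xi_k>\eta)\}\le\eta s^2+s^2-\{1-o(1)\}\tau .$$

The maximum of $(x-\tau)/x^{3/2}$ is attained at $x=3\tau$. Letting $\eta\downarrow0$, we obtain

$$\sup_{\mathcal P}\kappa\le\frac{2+o(1)}{3\sqrt{3\tau}}. \tag{A.7}$$

Lemma 5 with $\nu=2\tau\delta_1$ gives $s^2\sim3\tau$ and $\sum E\xi_k^3\sim2\tau$, so equality holds in (A.7). Finally, $\kappa\ge-q/\sqrt\tau$ always, and $\nu=0$ gives $\kappa=o(\tau^{-1/2})$. Both parts of (4) follow.

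(b) For a finite measure $M$ on $[0,1]$, let $(L_M,Q_M)$ have characteristic function

$$\exp\int\frac{e^{iux+ivx^2}-1-iux}{x^2}\,M(dx),$$

with the integrand extended continuously to zero. Thus $L_M$ is a normal variable of variance $M\{0\}$ plus an independent compensated Poisson sum, and $Q_M$ is $M\{0\}$ plus the sum of the squared jumps.

Put $P_M=P(L_M+z\sqrt{Q_M}<0)$. Because of the normal component, $P_M$ is weakly continuous at every $M$ with $M\{0\}>0$. The measures $t\delta_0+x^2\nu(dx)$ with $\nu$ finite are weakly dense among those with $M\{0\}\ge t$. Therefore

$$\Psi_z(t)=\sup\{P_M:M\{0\}\ge t\}. \tag{A.8}$$

In particular, $\Psi_z$ is nonincreasing and at least $\alpha$.

Now let $\tau\to t$ and take any sequence in $\mathcal P$. By (A.1), $mq\to\infty$. So $\hat q/q\to1$ in probability and $r=T\{1+o_p(1)\}$. Along subsequences with $s\to\infty$, Lemma 4 gives $P(r>z)\to\alpha$.

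If $s$ is bounded, the measures $\sum_kE\{\xi_k^2I(\xi_k\in dx)\}$ converge along a subsequence to a measure $M$ on $[0,1]$. By Lemma 3, $M\{0\}\ge t$. Since $\max_kE\xi_k^2\le q\to0$, multiplying characteristic functions gives $(L,Q)\Rightarrow(L_M,Q_M)$. Lemma 2 then gives $P(r>z)\to P_M$. Hence $\limsup\mathcal S(z)\le\Psi_z(t)$. Lemma 5 realizes every $M=t\delta_0+x^2\nu(dx)$ with $\nu$ finite, which proves the reverse inequality.

For each large $t$, the limit just proved lets us choose $m=n$ and $q\le1/t$ with $|\tau-t|\le1$ and $|\mathcal S(z)-\Psi_z(t)|\le1/t$. Part (c) then shows that $\Psi_z(t)>\alpha$ for all large $t$. Monotonicity extends this to every $t$.

The final equivalence follows from (a)–(c) and (3) by taking subsequences. Each argument also applies to $T$. ∎

*Proof of Theorem 2.*

Equation (5) implies

$$1\le\frac{2\varepsilon mq}d+\frac1d\sum_kE\{J_kI(J_k>\varepsilon d)\}. \tag{A.9}$$

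Hence (6) forces $d=o(mq)$. Also, (7) excludes a $\chi^2_1$ limit. Passing to subsequences, we consider two cases.

*Case 1: $d=o(mq)$.* For $x,y>0$,

$$P\{X\ge Y,\ a(X)\le x,\ b(Y)\le y\}\le P\{a(Y)\le x\}\,P\{b(X)\le y\}\le xy. \tag{A.10}$$

Take $x=2d^2/(mq)$, which is eventually at most $d$. By (5), $\sum_kE\{J_kI(J_k>x)\}\le d^2/x=mq/2$. Discordant pairs in which either $J$-value exceeds $x$ therefore have probability at most $q/2$. Now (A.10) with $y=nx/m$ gives $q/2\le nx^2/m$, that is,

$$d^4\ge(mq)^3/(8n).$$

Since $d=o(mq)$, this implies $mnq\to\infty$. Using also $qn/m\to0$, we obtain

$$mq/n=o(d^2),\qquad mq^2=o(d^2). \tag{A.11}$$

The vector with entries $\hat a_i-\hat q$ and $(m/n)(\hat b_j-\hat q)$ is within $\|e\|+\sqrt{2m}\,\hat q$ of $J=(J_k)$. So Lemma 2 and (A.11) give

$$m(\hat q-q)=L+o_p(d),\qquad\hat s=\{1+o(1)\}\|J\|+o_p(d).$$

By (5), the measures $\min(x^2,x)\sum_kP(J_k/d\in dx)$ are probability measures. Along a subsequence they converge to some $M$ on the compact interval $[0,\infty]$. Condition (6) says that every such limit is $\delta_0$. Write $\sigma^2=M\{0\}$, $\beta=M\{\infty\}$, and $\nu(dx)=M(dx)/\min(x^2,x)$ on $(0,\infty)$.

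By (A.11), $\sum_k(EJ_k/d)^2\to0$. Also, $(e^{iux+ivx^2}-1-iux)/\min(x^2,x)$ extends continuously to $[0,\infty]$. Multiplying characteristic functions therefore gives $(L/d,\|J\|^2/d^2)\Rightarrow(W,V)$, where

$$W=\sigma Z+\int x\,d(\Pi-\nu)-\beta,\qquad V=\sigma^2+\int x^2\,d\Pi,$$

and $\Pi$ is a Poisson process with intensity $\nu$, independent of $Z$. On $\{V=0\}$ we have $W<0$ almost surely. It follows that $\hat q/q\to1$ in probability, and that both $T$ and $r$ converge in distribution to $T_\infty=-W/\sqrt V\in(-\infty,\infty]$. If $M=\delta_0$, this limit is standard normal.

Suppose $M\ne\delta_0$. We use the exponential $\Lambda_t=\exp(-tW-t^2V/2)$, familiar from the theory of self-normalized sums [20]. The exponential formula for Poisson processes gives

$$\log E\Lambda_t=t\beta+\int(e^{-tx-t^2x^2/2}-1+tx)\,d\nu .$$

The integrand is nonnegative and at least $tx-1$. So $E\Lambda_t\ge e^{ct}$ for some $c>0$ and all large $t$. On the other hand, for $t\ge1$,

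$$E\Lambda_t^2\le Ee^{-2tW}\le e^{2t^2},\qquad\Lambda_t\le\exp\{(T_\infty)_+^2/2\}.$$

Assume that $P(T_\infty>z)\le K\bar\Phi(z)$ for all $z>0$. Splitting at $T_\infty=2t$ and using the Cauchy–Schwarz inequality, we get

$$E\Lambda_t\le1+K\int_0^{2t}ze^{z^2/2}\bar\Phi(z)\,dz+e^{t^2}\{K\bar\Phi(2t)\}^{1/2}\le1+Kt+\sqrt K .$$

This contradicts the exponential growth. Since $\liminf P(r>z)\ge P(T_\infty>z)$ along the subsequence, (7) follows, and likewise for $T$.

*Case 2: $d\ge c_1mq$ for some $c_1\in(0,1]$.* Here (6) fails, and we prove (7). With $\varepsilon=c_1/4$, (A.9) and Markov's inequality give

$$\sum_kE\{J_kI(J_k>\varepsilon d)\}\ge c_1mq/2,\qquad\sum_kP(J_k>\varepsilon d)\le8/c_1^2. \tag{A.12}$$

Write $X_i=x(U_i)$ and $Y_j=y(U_j')$ with independent uniform variables, $x$ nonincreasing and $y$ nondecreasing. For integers $1\le K<m$, let

$$f(K)=a\{x(K/m)\}+(m/n)\,b\{y(K/n)\}.$$

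Then $f$ is nonincreasing and $\sum_Kf(K)\le2mq$. Along a subsequence, $f(K)/(mq)\to g(K)$ for every $K$. The limit $g$ is nonincreasing and summable, so $Kg(K)\to0$.

Fix $K>8/c_1^2$. Let $\mathcal B$ be the event that all $U_i>K/m$ and all $U_j'>K/n$. Its probability tends to $e^{-2K}$. By (A.12), it excludes every observation with $J_k>\varepsilon d$, and

$$E(\hat q\mid\mathcal B)\le\{1-c_1/4+o(1)\}q .$$

Put $H=\max_i\hat a_i+(m/n)\max_j\hat b_j$. On $\mathcal B$, the first maximum is at most the fraction of $Y$'s not exceeding $x(K/m)$, and a similar bound holds for the second. Hence $E(H\mid\mathcal B)\le f(K)$. By Markov's inequality, the event

$$\hat q\le(1-c_1/8)q,\qquad H\le20f(K)/c_1$$

eventually has conditional probability at least $c_1/20$.

On this event, either $\hat q=0$ and $r=T=\infty$, or we can use $\hat V\le2\hat qH/m$ and $2\,\mathrm{kl}(\hat q,q)\ge(q-\hat q)^2/q$ to obtain

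$$\min(\ell,T^2)\ge\frac{m(q-\hat q)^2}{4qH}\ge\frac{c_2mq}{f(K)},$$

where $c_2>0$ depends only on $c_1$. For each sufficiently large $K$, the right side eventually exceeds $5K$. Therefore

$$\limsup P\{\min(r,T)>\sqrt{5K}\}\ge(c_1/20)e^{-2K}.$$

Since $\bar\Phi(\sqrt{5K})\le e^{-5K/2}$, this proves (7). ∎

*Proof of Corollary 1.*

The proof of Theorem 1 uses only property (1) of $r$, and the logit statistic has this property. Centering $\hat V$ at $q$ divides a statistic by $(1+\rho T^2)^{1/2}$, where $\rho=1/(m-1)+1/(n-1)$. For bounded $T$ this is a change of order $1/m$. On the events used in that proof, it also preserves rejection when $|T|$ exceeds a large constant. A Student critical value is $z+O(1/m)$. Since $1/m=o(\tau^{-1/2})$, none of these changes affects the conclusions. ∎

*Proof of Theorem 3.*

Let $\omega_k$ be $m/N$ times the difference between the $k$th pseudo-value and $q$. Then

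$$\omega_i=\frac mN\Big\{\hat q-q+\frac{N-1}{m-1}(\hat a_i-\hat q)\Big\},\qquad\omega_{m+j}=\frac mN\Big\{\hat q-q+\frac{N-1}{n-1}(\hat b_j-\hat q)\Big\},$$

and $r_{\rm J}^2=2\sup_\lambda\sum_k\log(1+\lambda\omega_k)$. We have $|\omega_k|\le3$, and Lemma 2 gives $E\|\omega-\xi\|^2\le Cq$. For finite $T$,

$$T':=-\sum_k\omega_k/\|\omega\|=T\{1+O(1/m)+T^2/N\}^{-1/2}.$$

Taking $|\lambda|=1/(2\|\omega\|)$ and using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain

$$r_{\rm J}^2\ge|T'|-1/2. \tag{A.13}$$

In the example of Theorem 1(a), $T'\to\infty$ in probability. This proves the first assertion.

Let $\tau\to\infty$ and put $\hat\kappa=\sum_k\omega_k^3/\|\omega\|^3$. Both $Q$ and $\sum\xi_k^3$ have variance at most $s^2$, and

$$\Big|\sum\omega_k^3-\sum\xi_k^3\Big|\le C\|\omega-\xi\|(\|\omega\|+\|\xi\|).$$

Thus, for fixed $\eta$, we have $\|\omega\|\ge s/2$ and $|\hat\kappa-\kappa|\le\eta/s$ outside an event of probability $O(s^{-2})$.

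By (A.13), only bounded $T$ needs further study. There $\max_k|\omega_k|/\|\omega\|=O(1/s)$, so concavity and Taylor expansion of the logarithm give

$$r_{\rm J}^2=T'^2-\tfrac23\hat\kappa T'^3+O(s^{-2}).$$

The event $r_{\rm J}>z$ therefore lies between the two events

$$T>z+\kappa z^2/3\pm C(\eta/s+s^{-2}+1/m).$$

Apply Lemma 4 and let $\eta\downarrow0$. Uniformly over $\mathcal P$, this gives $P(r_{\rm J}>z)=\alpha+\kappa\varphi(z)/6+o(\tau^{-1/2})$. The result follows because equality holds in (A.7). ∎

*Proof of Corollary 2.*

Write $q=\bar\Phi(\vartheta)$, so that $\vartheta^2\sim2\gamma\log n$. In a group with variance fraction $w\in\{p,1-p\}$, the variable $J$ equals, up to a factor bounded away from zero and infinity,

$$\bar\Phi\{(\vartheta-\sqrt wZ)/\sqrt{1-w}\}.$$

At $Z=u\sqrt{2\log n}$, this is $n^{-g_w(u)+o(1)}$, where $g_w(u)=(\sqrt\gamma-\sqrt wu)_+^2/(1-w)$. By Laplace's method, the group contributes $n^{e_k(w)+o(1)}$ to $\sum EJ^k$, where

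$$e_k(w)=\max_u\{1-u^2-kg_w(u)\}=1-\frac{k\gamma}{1+(k-1)w}.$$

For $k>1$ this is strictly increasing in $w$.

If $\gamma<\gamma^*$, then $e_k(p)/k$ has negative derivative at $k=2$. So $\sum EJ^k=o\{(\sum EJ^2)^{k/2}\}$ for some $k>2$. This implies $d^2\sim\sum EJ^2$ and (6).

Now let $\gamma>\gamma^*$, and suppose that (6) holds. If $\gamma>1/p$, the maximum defining $e_1(p)$ is attained only at $u=\sqrt{p\gamma}>1$. With probability tending to one, the sample stays below any fixed $u>1$. Truncation and Markov's inequality then give $\hat q/q\to0$, contrary to Theorem 2.

If $\gamma^*<\gamma\le1/p$, then

$$k^*=\frac{1-p}{\sqrt p(\sqrt\gamma-\sqrt p)}\in[1,2),\qquad e_{k^*}(p)/k^*=-g_p(1).$$

Since $\min(x^2,x)\le x^{k^*}$, equation (5) gives $d\le n^{-g_p(1)+o(1)}$. Condition (6) gives $\sum P(J>d)\to0$, which implies the reverse inequality. So, in the group with fraction $p$, the value $J=d$ corresponds to $Z\sim\sqrt{2\log n}$.

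In that group, the derivative of $-\log P(J>x)$ with respect to $\log x$ is increasing in $x$, because the normal hazard is increasing. At $x=d$ it tends to $k^*$. Hence, for some $k_0<2$,

$$P(J>x)\le(d/x)^{k_0}P(J>d),\qquad 0<x\le d.$$

Together with (6), this shows that the group contributes $o(1)$ to the left side of (5).

If $p=1/2$, the same is true of the other group. If $p>1/2$, there is $k\in(1,2)$ with $e_k(1-p)/k<-g_p(1)$: take $k=k^*$ if $k^*>1$, and $k$ slightly above one otherwise. The other group then contributes at most $n^{e_k(1-p)+o(1)}/d^k=o(1)$. In both cases (5) is contradicted. So (6) fails, and Theorem 2 completes the proof. ∎
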